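# THE LOCAL FORM OF DENSITIES WHICH ADMIT AN UNBIASED KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line, and let

$$f_n(x)=\frac1n\sum_{j=1}^n w(x-X_j).\tag{1.1}$$

By a *kernel* we mean any real square integrable function $w$. It may change sign and need not be absolutely integrable. We say that $f$ *admits an unbiased kernel* if $Ef_n=f$ almost everywhere for some kernel, and we ask what such a density can look like on a compact interval $I$. Call a continuous function $g$ on $I$ a *piece* if $g>0$ and $\int_I g<1$, and call a density equal to $g$ on $I$ an *extension* of $g$. Let $\omega$ be a function on $(0,1]$ such that

$$\omega(1)=1,\qquad \omega(h)\text{ is nondecreasing},\qquad \omega(h)/\sqrt h\text{ is nonincreasing}.\tag{1.2}$$

We prove that all pieces whose second differences $g(x+h)-2g(x)+g(x-h)$ are uniformly $O(h\omega(h))$ have extensions admitting an unbiased kernel if and only if

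$$\int_0^1\frac{\sqrt{\omega(h)}}{h}\,dh<\infty.\tag{1.3}$$

In particular a Hölder continuous derivative always suffices, while a continuous derivative does not. Under (1.3) a single kernel serves all pieces which obey common bounds, and its mean integrated square error at their extensions is $O(1/n)$. We also consider pieces which are only Hölder continuous of order $s<1$, and the exponents $r$ such that each of them has an extension for which the best kernel has error $O(n^{-r})$. The supremum of these exponents is the familiar $2s/(2s+1)$ when $s\le 1/2$, but it is $s$ when $1/2<s<1$.

Rosenblatt [11] showed that no nonnegative estimator is unbiased for all continuous densities. Yamato [13] showed that (1.1) is not unbiased for even one density if $w$ is itself a density. He added an example, which he called artificial, of a signed kernel that is unbiased for the Fejér density. Our question is how special a density must be for such an example to exist.

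The Fejér density has a characteristic function of bounded support. For densities with this property, errors of order $1/n$ were obtained by Watson and Leadbetter [12], Davis [4], and Ibragimov and Khas'minskii [6]. Chacón, Montanero and Nogales [3] proved that the property is necessary for this order when one rescales a fixed integrable kernel. All these densities are entire functions. Square integrable kernels, such as the one used in [4], require only that the characteristic function vanish outside a set of finite measure.

Functions of the latter kind have been studied in harmonic analysis; see Olevskii and Ulanovskii [9]. By a theorem of Benedicks [2], a nonzero one cannot itself vanish outside a set of finite measure. By an example of Kargaev [7], it may vanish on an interval. We know of no earlier result giving the smoothness needed to prescribe it on an interval when it has to be a density.

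Our construction is related to another observation in [13], that a symmetry of $f$ halves the asymptotic variance. We repeat the details of $g$ at scale $2^{-j}$ periodically in the tails, about $L_j$ times, which divides their contribution to the variance by $L_j$. Each repetition uses up probability, and (1.3) is the condition under which both costs can be kept finite. The extension depends on $g$, so there is no conflict with minimax bounds over smoothness classes. Our results describe what unbiasedness permits, and are not a proposal for practical estimation.

Section 2 recalls the Fourier criterion for unbiasedness. Section 3 proves the sufficiency of (1.3), and also treats pieces with corners. Section 4 contains three lemmas, which are used in section 5 to prove necessity. Section 6 deals with rougher pieces.

By an affine change of variable we take $I=[0,\pi]$ throughout. The letter $C$ denotes constants which may change from line to line.

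## 2. Unbiasedness.

Write $\Phi_F(u)=\int e^{iux}F(x)\,dx$ and $\varphi=\Phi_f$. For integrable $F$ we call $S(F)=\{u:\Phi_F(u)\ne0\}$ the *spectrum* of $F$. Lebesgue measure is denoted by $|\cdot|$. If $f$ is square integrable, Plancherel's theorem gives, as in [12],

$$E\int(f_n-f)^2dx=\frac1{2\pi}\int\Big\{|\Phi_w-1|^2|\varphi|^2+\frac1n|\Phi_w|^2(1-|\varphi|^2)\Big\}du.\tag{2.1}$$

For a symmetric set $S$ of finite measure put

$$w_S(x)=\frac1{2\pi}\int_S\cos ux\,du.$$

This kernel is even, bounded and continuous, and its transform is the indicator of $S$. If $S$ contains a neighbourhood of $0$, its improper integral is $1$. The following lemma is the usual Fourier argument.

**LEMMA 1.** *A density $f$ admits an unbiased kernel if and only if $|S(f)|<\infty$. In that case $f$ may be taken continuous. For every symmetric $S\supset S(f)$ of finite measure, the kernel $w_S$ then gives*

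$$Ef_n(x)=f(x)\quad\text{for all }n\text{ and }x,\qquad E\int(f_n-f)^2dx\le\frac{|S|}{2\pi n}.$$

PROOF. If $w*f=f$, then $\Phi_w=1$ almost everywhere on $S(f)$, so that $|S(f)|\le2\pi\int w^2$. Conversely, if $|S(f)|<\infty$, then $\varphi$ is integrable and $w_S*f(x)=(2\pi)^{-1}\int_Se^{-iux}\varphi(u)\,du=f(x)$. The bound follows from (2.1). ∎

If an unbiased kernel is also integrable, the Riemann–Lebesgue lemma makes $S(f)$ bounded and $f$ entire. So the kernels of the next section cannot be replaced by integrable ones.

## 3. Extension of a given piece.

In this section a *polynomial* is a real trigonometric polynomial of period $2\pi$. For periodic functions, $\|\cdot\|_1$ and convolution refer to $dx/2\pi$ on one period. We write $\|\cdot\|$ for the norm of $C^2(I)$.

We use Jackson's theorem in the following form ([5], Chapter 7). Let $p=1$ or $\infty$. A continuous periodic function $v$ is approximated in $\|\cdot\|_p$ by a polynomial of degree at most $N$ to within

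$$C\sup_{0<h\le1/N}\|v(\cdot+h)-2v+v(\cdot-h)\|_p.$$

Taking differences of the approximants with $N=2^j$, we obtain an expansion $v=\sum_{j\ge0}P_j$ with $\deg P_j\le2^j$. We call it a *Jackson expansion*.

Put $\sigma(x)=\sin(x/4)/(x/4)$ and $\psi=2\sigma^2-\sigma^4$. Then $\psi$ is integrable, $0\le\psi\le1$, $S(\psi)\subset(-1,1)$, and $1-\psi$ has a zero of order four at the origin. Let $P$ have degree at most $2^j$ and let $L\ge1$. The spectrum of $P(x)\psi(x/L)$ lies in

$$\Sigma(j,L)=\bigcup_{|k|\le2^j}\Big[k-\frac1L,\;k+\frac1L\Big],\qquad|\Sigma(j,L)|\le\frac{6\cdot2^j}{L}.\tag{3.1}$$

Bernstein's inequality gives

$$\|P\cdot(1-\psi(\cdot/L))\|\le C\,4^jL^{-4}\|P\|_\infty.\tag{3.2}$$

Since $\Phi_\psi(kL)=0$ for integers $k\ne0$, we also have

$$\int P(x)\psi(x/L)\,dx=L\|P\|_1\int\psi\qquad\text{if }P\ge0.\tag{3.3}$$

We begin with twice differentiable functions. The set $S_0=\bigcup_{j\ge0}\Sigma(j,3^j)$ has finite measure.

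**LEMMA 2.** *Let $\mathcal K$ be a compact subset of $C^2(I)\times\mathbb R$ whose members $(v,a)$ satisfy $v>0$ and $a>\int_Iv$. There is an $R$ such that, for every $(v,a)\in\mathcal K$, some continuous $F\ge0$ on the line satisfies*

$$F=v\text{ on }I,\qquad\int F=a,\qquad S(F)\subset S_0\cup[-R,R].$$

PROOF. We first disregard sign and mass. Any $v\in C^2(I)$ has a periodic $C^2$ continuation of comparable norm. Hence $v=\sum P_j$ on $I$, with $\deg P_j\le 2^j$ and $\|P_j\|_\infty\le C_04^{-j}\|v\|$. Put $\psi_j(x)=\psi(x/(3^jA))$. By (3.2), if the constant $A\ge1$ is large enough,

$$\Big\|v-\sum P_j\psi_j\Big\|=\Big\|\sum P_j(1-\psi_j)\Big\|\le\tfrac12\|v\|.$$

Apply the same procedure to the remainder, continue indefinitely, and add the results. This gives a function $Tv=\sum P_j^*\psi_j$ on the line, with $\deg P_j^*\le2^j$ and $\|P_j^*\|_\infty\le2C_04^{-j}\|v\|$, such that

$$Tv=v\text{ on }I,\qquad|Tv|\le2C_0\|v\|\,\mu,\qquad\text{where }\mu=\sum_{j\ge0}4^{-j}\psi_j.$$

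The function $\mu$ is integrable and of class $C^2$. Both series converge uniformly and in $L^1$, so the spectra of $Tv$ and $\mu$ lie in $S_0$.

Now fix $(v,a)\in\mathcal K$. Choose $c>0$ so small that $v-c\mu>0$ on $I$ and $\int_Iv+2c\int\mu<a$. Continue $v-c\mu$ from $I$ to two nonnegative $C^2$ functions $q_1,q_2$ of compact support with

$$\int q_1+2c\int\mu<a<\int q_2.\tag{3.4}$$

Let $b_i$ be the convolution of $q_i$ with the density proportional to $\psi(Rx)$. Then $b_i\ge0$, $\int b_i=\int q_i$ and $S(b_i)\subset[-R,R]$. For large $R$,

$$2C_0\|v-c\mu-b_i\|<c\qquad(i=1,2).\tag{3.5}$$

The functions $F_i=b_i+c\mu+T(v-c\mu-b_i)$ equal $v$ on $I$ and satisfy $b_i\le F_i\le b_i+2c\mu$. Thus $\int F_1<a<\int F_2$, and a convex combination of $F_1$ and $F_2$ has the required properties.

The inequalities (3.4) and (3.5) are strict, so the same $c,b_1,b_2,R$ serve in a neighbourhood of $(v,a)$. Compactness gives one $R$ for all of $\mathcal K$. ∎

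**LEMMA 3.** *Let $B>1$, and let $\alpha_j>0$, $\beta_j>0$ and $L_j\ge1$ satisfy*

$$\sum_{j\ge1}(1+4^jL_j^{-4})\alpha_j<\infty,\qquad\sum_{j\ge1}L_j\beta_j<\infty.\tag{3.6}$$

*Suppose that $g\ge1/B$, $\int_Ig\le1-1/B$ and $g=\ell+\sum_{j\ge1}Q_j$ on $I$. Here $\ell$ is a linear combination of $1,x,\cos x,\sin x$ with coefficients bounded by $B$, and $Q_j$ is a nonnegative polynomial of degree at most $2^j$ with $\|Q_j\|_\infty\le\alpha_j$ and $\|Q_j\|_1\le\beta_j$. Then $g$ has a continuous extension*

$$f(x)=F(x)+\sum_{j\ge J}Q_j(x)\psi(x/L_j),\qquad S(F)\subset S_0\cup[-R,R],\tag{3.7}$$

*where $J$ and $R$ depend only on $B$ and the three sequences.*

PROOF. Let $H$ be the sum over $j\ge J$ in (3.7). By (3.3) and (3.6) we can choose $J$, independently of $g$, so that $0\le H\le1/(2B)$ and $\int H\le1/(2B)$. On $I$ put

$$v=g-H=\ell+\sum_{j<J}Q_j+\sum_{j\ge J}Q_j\cdot(1-\psi(\cdot/L_j)),$$

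and let $a=1-\int H$. Then $v\ge1/(2B)$ and $a-\int_Iv\ge1/(2B)$.

As $g$ varies, each term on the right stays in a bounded subset of a finite dimensional space. By (3.2) and (3.6) the series converges in $C^2(I)$, uniformly in $g$. The pairs $(v,a)$ therefore have compact closure, and Lemma 2 supplies $F$ and $R$. ∎

**THEOREM 1.** *Let $B>1$. Let $\mathcal G$ be the class of pieces with $1/B\le g\le B$ and $\int_Ig\le1-1/B$ which satisfy a fixed one of the following conditions.*

(a) *For a given $\omega$ satisfying (1.2) and (1.3),*

$$|g(x+h)-2g(x)+g(x-h)|\le Bh\omega(h)\qquad(0<h\le1,\ x\pm h\in I).$$

(b) *The function $g$ is absolutely continuous and, for a given $\varepsilon\in(0,1/2]$ and with $g'=0$ outside $I$,*

$$\int|g'(x+h)-g'(x)|\,dx\le Bh^\varepsilon\qquad(0<h\le1).$$

*Then there is one even, bounded and continuous kernel $w$, with improper integral $1$, such that every $g\in\mathcal G$ has an extension $f$ for which*

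$$Ef_n(x)=f(x)\quad\text{for all }n\text{ and }x,\qquad E\int(f_n-f)^2dx\le\frac1n\int w^2.$$

PROOF. In case (b) put $\omega(h)=h^\varepsilon$. In both cases write $\omega_j=\omega(2^{-j})$ and $L_j=2^j/\sqrt{\omega_j}$. Condition (1.3) says that $\sum\sqrt{\omega_j}<\infty$. It is enough to represent every $g\in\mathcal G$ as in Lemma 3, with $B$ enlarged if necessary, and with

$$\alpha_j=C\omega_j,\qquad\beta_j=C2^{-j}\omega_j.\tag{3.8}$$

Indeed (3.6) then holds, and the spectra of all the extensions lie in

$$S=S_0\cup[-R,R]\cup\bigcup_j\Sigma(j,L_j).$$

By (3.1), $|\Sigma(j,L_j)|\le6\sqrt{\omega_j}$. So $|S|<\infty$, and Lemma 1 applies with $w=w_S$.

*Case* (a). Subtract a linear function from $g$ to obtain a function $v$ with $v(0)=v(\pi)=0$. Continue $v$ as an odd periodic function. For $0\le x<h\le1$, put $z=(x+h)/2$. The second difference at $x$ with step $h$ equals

$$[v(x+h)-2v(z)+v(0)]-[v(h-x)-2v(z)+v(2x)]+[v(2x)-2v(x)+v(0)].$$

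Each bracket is a second difference inside $I$ with step at most $h$. The same argument applies at $\pi$, so all second differences of $v$ are bounded by $3Bh\omega(h)$. A Jackson expansion of $v$ then has $\|P_j\|_\infty\le C2^{-j}\omega_j$. Take $Q_j=P_j+\|P_j\|_\infty$ for $j\ge1$, and absorb the linear function, $P_0$ and the added constants in $\ell$.

*Case* (b). The even periodic continuation of $g$ has a Jackson expansion in $L^1$ with $\|P_j\|_1\le C2^{-j(1+\varepsilon)}$. It converges uniformly, because

$$\|P\|_\infty\le(2^{j+1}+1)\|P\|_1\qquad\text{if }\deg P\le2^j.\tag{3.9}$$

Consider the Fejér kernels $K_j(x)=\sin^2(2^{j-1}x)/(2^j\sin^2(x/2))$. They satisfy

$$K_{j+1}=2\cos^2(2^{j-1}x)\,K_j\le2K_j.$$

Convolution with $2K_{j+1}-K_j$ reproduces $P_j$, and $|2K_{j+1}-K_j|\le3K_j$. Hence $|P_j|\le3|P_j|*K_j$. Put

$$U_j=3\sum_{i>j}2^{i-j}\,|P_i|*K_j.$$

This is a polynomial of degree less than $2^j$ with $\|U_j\|_1\le C2^{-j(1+\varepsilon)}$. The preceding inequalities give $U_{j-1}\ge U_j+|P_j|$. Therefore $Q_j=P_j+U_{j-1}-U_j$ is nonnegative for $j\ge1$. By (3.9), it obeys the bounds (3.8), and $g=P_0-U_0+\sum_{j\ge1}Q_j$ on $I$. ∎

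**COROLLARY 1.** *Let $f_0$ be an everywhere positive, locally absolutely continuous density whose derivative is locally Hölder continuous or locally of bounded variation. For every $b>0$, some density equal to $f_0$ on $[-b,b]$ admits an unbiased kernel.*

This follows from case (b). It applies, for instance, to the Laplace density, for which the best kernel has an error of order $n^{-3/4}$ (see [12]). A change confined to arbitrarily remote tails removes the bias and brings the order to $1/n$, although the corner is still there.

## 4. Approximation by exponential sums.

An *exponential sum* is a finite sum $Z(x)=\sum c_ke^{-iu_kx}$ with complex $c_k$ and real $u_k$. We first show that an integrable function with a small spectrum is close, at most points of any finite set, to a sum with few terms. Periodization was used for functions of this kind by Benedicks [2], and averaging over the period is due to Nazarov [8]. We adopt the convention $0^0=0$.

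**LEMMA 4.** *Let $F\not\equiv0$ be real, continuous and integrable, with bounded spectrum. Let $t>0$, $0\le p<1$ and $D=\int\min(1,F^2/t^2)\,dx$. Given any $M$ points, there is an exponential sum $Z$ such that $|Z-F|\le t$ at $3M/4$ of them at least, and*

$$\sum|c_k|^p\le21\,D^{1-p}\int|\Phi_F|^p\,du.$$

*For $p=0$ this says that $Z$ has at most $21D\,|S(F)|$ terms.*

PROOF. Put $A=32D$. Let $L$ and $\tau$ be independent and uniform on $[A,2A]$ and $[0,2\pi]$. Poisson's formula gives

$$Z(x):=\sum_{l\in\mathbb Z}F(x+lL)e^{il\tau}=\frac1L\sum_{k\in\mathbb Z}\Phi_F(u_k)e^{-iu_kx},\qquad u_k=\frac{\tau+2\pi k}{L}.$$

The right side is a finite sum. The left side converges locally uniformly, because $F$ equals its convolution with a suitable Schwartz function. So the identity holds at every $x$.

Write $\Theta=\min(1,F^2/t^2)$. Chebyshev's inequality in $\tau$ gives

$$P\{|Z(x)-F(x)|>t\mid L\}\le\min\Big(1,\;t^{-2}\sum_{l\ne0}F(x+lL)^2\Big)\le\sum_{l\ne0}\Theta(x+lL).$$

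The mean of the last sum is

$$\frac1A\int\Theta(x+y)\sum_{l\ge1:\ lA\le|y|\le2lA}\frac1l\;dy\le\frac{2D}{A}=\frac1{16}.$$

Hence the probability that the approximation fails at more than $M/4$ of the given points is at most $1/4$. On the other hand,

$$E\sum|c_k|^p=\frac{E L^{1-p}}{2\pi}\int|\Phi_F|^p\le\frac{64D^{1-p}}{2\pi}\int|\Phi_F|^p.$$

The sum exceeds twice its mean with probability at most $1/2$. Some $(L,\tau)$ avoids both exceptional events. ∎

Next we need data which no short exponential sum can fit. Since the frequencies are arbitrary, we count by means of the following theorem of Basu, Pollack and Roy [1]. Let a real algebraic set in $\mathbb R^k$, of dimension $k'$, be defined by algebraic polynomials of degree at most $d$. Then any $q$ algebraic polynomials of degree at most $d$ take on this set at most

$$\sum_{i=0}^{k'}\binom qi4^i\,d(2d-1)^{k-1}\tag{4.1}$$

different vectors of signs.

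**LEMMA 5.** *Let $M$ be a multiple of $128$. There is a word $y\in\{1,\dots,100\}^M$ with the following property. If $x_1,\dots,x_M$ is an arithmetic progression and $Z$ is an exponential sum with at most $M/128$ terms, then $|Z(x_m)-y_m|<1/2$ for fewer than $M/2$ values of $m$.*

PROOF. Put $N=M/64$. The sequence $z_m=\operatorname{Re}Z(x_m)$ is a combination of at most $N$ geometric sequences, whose ratios occur in conjugate pairs. So there are real $a_0,\dots,a_{N-1}$ with

$$z_{m+N}=\sum_{i=0}^{N-1}a_iz_{m+i}\qquad(1\le m\le M-N).$$

These quadratic equations in $(a,z)$ define an algebraic set in $\mathbb R^{M+N}$. It is the graph of a polynomial map of $(a,z_1,\dots,z_N)$, and hence has dimension $2N$.

The signs of the $99M$ functions $z_m-l-\frac12$, $1\le l\le99$, determine the word

$$y_m(z)=1+\#\{l:z_m>l+\tfrac12\}.$$

For any word $y$, the inequality $|z_m-y_m|<1/2$ implies $y_m(z)=y_m$. By (4.1), the number of words $y(z)$ is at most

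$$3^{M+N}\Big(\frac{400eM}{2N}\Big)^{2N}=3^M\{3(12800e)^2\}^{M/64}<(3\sqrt2)^M,$$

because $3(12800e)^2<2^{32}$. A given word agrees in at least $M/2$ places with at most $2^M100^{M/2}=20^M$ words. As $60\sqrt2<100$, some word agrees with every $y(z)$ in fewer than $M/2$ places. ∎

The last lemma shows that the quantities $D$ belonging to different scales must share the total mass of $f$.

**LEMMA 6.** *Let $f$ be a density and $\chi$ a real Schwartz function. Put $\chi_j(x)=2^j\chi(2^jx)$ and $F_j=f*\chi_j$. If $0<t_{j+1}\le t_j/2$ for $j\ge j_0$, then*

$$\sum_{j\ge j_0}t_j\int\min(1,F_j^2/t_j^2)\,dx\le C,$$

*where $C$ depends only on $\chi$.*

PROOF. Let $\bar f_j(x)$ be the mean of $f$ over the dyadic interval of length $2^{-j}$ containing $x$. For $b>0$, let $\Omega_i$ be the set of $x$ for which $i$ is the first index $j\ge j_0$ with $\bar f_j(x)>bt_j$. These sets are disjoint. Each $\Omega_i$ is a union of dyadic intervals of length $2^{-i}$, so $bt_i|\Omega_i|\le\int_{\Omega_i}f$. Consequently

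$$\sum_jt_j|\{\bar f_j>bt_j\}|\le\sum_i|\Omega_i|\sum_{j\ge i}t_j\le\frac2b.\tag{4.2}$$

The decay of $\chi$ gives

$$|F_j(x)|\le C_1\sum_{l\in\mathbb Z}(1+|l|)^{-4}\bar f_j(x+l2^{-j}).$$

Since $\sum(1+|l|)^{-2}<3$, the inequality $|F_j(x)|>\lambda t_j$ implies that

$$\bar f_j(x+l2^{-j})>\frac{(1+|l|)^2\lambda t_j}{3C_1}$$

for some $l$. By translation invariance and (4.2),

$$\sum_jt_j|\{|F_j|>\lambda t_j\}|\le\frac{18C_1}{\lambda}.$$

Multiply by $2\lambda$ and integrate over $0<\lambda<1$. ∎

## 5. Necessity of the condition.

We construct a piece which carries a word of Lemma 5 at every scale. Let $\kappa$ be a real Schwartz function with $\kappa(0)=1$ and spectrum in $[-\pi,\pi]$, and put

$$\eta(x)=\kappa(x)\,\frac{\sin\pi x}{\pi x}\,\cos10\pi x.$$

Then $\eta(0)=1$, $\eta$ vanishes at the other integers, and its spectrum lies in $8\pi\le|u|\le12\pi$. Fix a real even Schwartz function $\chi$ with $0\le\Phi_\chi\le1$, such that $\Phi_\chi=1$ on this set and $\Phi_\chi=0$ outside $7\pi<|u|<14\pi$. The spectra of the functions $\chi_j$ are disjoint.

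For $j\ge7$, let $(y_{j,m})$ be the word of Lemma 5 with $M=2^j$, and let $x_{j,m}=1+m2^{-j}$, $1\le m\le2^j$. Given positive $t_j$ with $\sum t_j<\infty$ and $8^jt_j\to\infty$, put

$$G_j(x)=t_j\sum_{m=1}^{2^j}y_{j,m}\,\eta\big(2^j(x-x_{j,m})\big),\qquad G=\sum_{j\ge7}G_j,\qquad g=\frac1{2\pi}+G\ \text{ on }I.\tag{5.1}$$

The decay of $\eta$ and its derivatives gives

$$\sup|G_j^{(k)}|\le C2^{jk}t_j\qquad(k=0,1,2).\tag{5.2}$$

We always take $\sum t_j$ so small that $\sup|G|<1/(2\pi)$. Then $g$ is a piece.

**LEMMA 7.** *Let $f$ be any extension of the piece (5.1), and let $F_j=f*\chi_j$. For all large $j$, no exponential sum with at most $2^j/128$ terms is within $t_j/3$ of $F_j$ at half or more of the points $x_{j,m}$.*

PROOF. Comparing spectra, we find $(1/(2\pi)+G)*\chi_j=G_j$. Also $G_j(x_{j,m})=t_jy_{j,m}$.

The function $f-1/(2\pi)-G$ is the sum of an integrable function and a bounded one. It vanishes within distance $1$ of each $x_{j,m}$. Since $|\chi_j(x)|\le C8^{-j}x^{-4}$, it follows that

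$$F_j(x_{j,m})=t_jy_{j,m}+O(8^{-j})=t_j(y_{j,m}+o(1))$$

uniformly in $m$. A sum as in the statement, divided by $t_j$, would therefore contradict Lemma 5 for large $j$. ∎

**THEOREM 2.** *Suppose that $\omega$ satisfies (1.2) but not (1.3). Then there is a piece, with second differences uniformly $O(h\omega(h))$, no extension of which admits an unbiased kernel. If $\int_0^1\omega(h)\,dh/h<\infty$, the piece can be taken continuously differentiable.*

PROOF. Take (5.1) with $t_j=\delta2^{-j}\omega_j$, where $\omega_j=\omega(2^{-j})$ and $\delta>0$ is small. By (1.2), $t_{j+1}\le t_j/2$ and $t_j\ge\delta2^{-3j/2}$.

Let $2^{-k-1}<h\le2^{-k}$. We have $\omega_j\le2^{(k-j)/2}\omega_k$ for $j\le k$. So (5.2) bounds the second differences of $g$ with step $h$ by

$$Ch^2\sum_{j\le k}2^j\omega_j+C\sum_{j>k}2^{-j}\omega_j\le C2^{-k}\omega_k\le Ch\omega(h).$$

If $\sum\omega_j<\infty$, (5.2) also shows that $g$ is continuously differentiable.

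Suppose that an extension $f$ admits an unbiased kernel. The sets $S(F_j)$ are disjoint subsets of $S(f)$, so Lemma 1 gives $\sum|S(F_j)|<\infty$. Put

$$D_j=\int\min(1,9F_j^2/t_j^2)\,dx.$$

Lemma 6, applied to the numbers $t_j/3$, gives $\sum t_jD_j<\infty$.

Now apply Lemma 4 to $F_j$ and the points $x_{j,m}$, with $p=0$ and $t=t_j/3$. In view of Lemma 7, we must have

$$21D_j|S(F_j)|>\frac{2^j}{128}$$

for all $j$ from some $j_1$ on. Multiplication by $t_j$ yields $\omega_j\le Ct_jD_j|S(F_j)|$. By Schwarz's inequality,

$$\sum_{j\ge j_1}\sqrt{\omega_j}\le C\Big(\sum t_jD_j\Big)^{1/2}\Big(\sum|S(F_j)|\Big)^{1/2}<\infty.$$

This contradicts the failure of (1.3). ∎

Theorems 1 and 2 together give the main result.

**COROLLARY 2.** *Let $\omega$ satisfy (1.2). Every piece with second differences uniformly $O(h\omega(h))$ has an extension admitting an unbiased kernel if and only if (1.3) holds.*

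For example, $\omega(h)=\{1+(2\gamma)^{-1}\log(1/h)\}^{-\gamma}$ satisfies (1.2) for all $\gamma>0$, and satisfies (1.3) exactly when $\gamma>2$. The choice $\gamma=2$ gives a continuously differentiable piece whose presence in a density makes every estimator (1.1) with a square integrable kernel biased.

## 6. Mean integrated square error.

When unbiasedness is out of reach, we may still ask how far a rough piece limits the accuracy of (1.1). Put

$$\rho_n(f)=\inf_w E\int(f_n-f)^2dx,$$

where, as in [12], the kernel may depend on $f$ and $n$. For $0<s<1$ let

$$r(s)=\begin{cases}2s/(2s+1)&\text{if }s\le1/2,\\ s&\text{if }s>1/2.\end{cases}$$

The case $s\le1/2$ of the next theorem follows from classical facts, and is included to show where the behaviour changes.

**THEOREM 3.** *Let $0<s<1$.*

(i) *Every piece which is Hölder continuous of order $s$ has an extension with $\rho_n(f)=O(n^{-r(s)}\log^2n)$.*

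(ii) *There is such a piece for which no extension satisfies $\rho_n(f)=O(n^{-r})$ with any $r>r(s)$.*

PROOF. (i) If $s\le1/2$, take a Hölder continuous extension of order $s$ with compact support. The uniform kernel of width $h=n^{-1/(2s+1)}$ has error $O(h^{2s}+1/(nh))$, as required.

Let $s>1/2$. The even periodic continuation of $g$ has a Jackson expansion with $\|P_j\|_\infty\le C2^{-js}$. Put

$$Q_j=P_j+\|P_j\|_\infty,\qquad\alpha_j=\beta_j=C2^{-js},\qquad L_j=\max(1,2^{js}/j^2).$$

Since $5s>2$, (3.6) holds, and we obtain an extension (3.7).

For large $n$ let $2^k\le n<2^{k+1}$. Use the kernel $w_S$ with

$$S=S_0\cup[-R,R]\cup\bigcup_{1\le j\le k}\Sigma(j,L_j).$$

By (3.1), $|S|\le Ck^22^{k(1-s)}$. Let $H$ be the sum of the terms of (3.7) with $j>k$. Then $\varphi=\Phi_H$ outside $S$, and $\int H^2\le\sup H\le C2^{-ks}$. Thus (2.1) gives

$$\rho_n(f)\le\frac{|S|}{2\pi n}+\int H^2=O(n^{-s}\log^2n).$$

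(ii) We first note a consequence of $\rho_n(f)=O(n^{-r})$, where we may assume $r<1$. The density $f$ is then square integrable. On the set where $1/n<|\varphi|^2\le1/2$, the integrand of (2.1) is at least

$$\frac{|\Phi_w-1|^2+|\Phi_w|^2}{2n}\ge\frac1{4n}.$$

The set where $|\varphi|^2>1/2$ is bounded. Hence $|\{|\varphi|^2>1/n\}|\le Cn^{1-r}$, and summation over dyadic levels gives

$$\int|\varphi|^p\,du<\infty\qquad\text{for every }p>2-2r.\tag{6.1}$$

*The case $s\le1/2$.* The Hardy–Littlewood series

$$G(x)=\sum_{k\ge1}k^{-s-1/2}\cos(k\log k+2\pi kx)$$

is Hölder continuous of order $s$ ([14], Chapter V, §4). Take $g=1/(2\pi)+\delta G$ with $\delta>0$ small. Let $\theta$ be a smooth function, supported in $I$, whose integer translates add up to $1$. For any extension $f$, the Fourier coefficients of $g$ over its period are the numbers

$$\Phi_{\theta f}(2\pi k)=\frac1{2\pi}(\varphi*\Phi_\theta)(2\pi k).$$

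If $r>r(s)$, then (6.1) holds with $p=2/(2s+1)\ge1$. By Hölder's inequality and the rapid decay of $\Phi_\theta$, the $p$-th powers of the moduli of these coefficients are then summable. But for $k\neq 0$ they are proportional to $1/|k|$, a contradiction.

*The case $s>1/2$.* Take (5.1) with $t_j=\delta2^{-js}$. By (5.2), this piece is Hölder continuous of order $s$. Suppose that an extension has $\rho_n(f)=O(n^{-r})$ with $s<r<1$. Choose $p$ with $2-2r<p<2-2s$, so that $p<1$.

Write $M=2^j$, and apply Lemma 4 to $F_j$ and the points $x_{j,m}$ with $t=t_j/6$. Here $D\le t^{-1}\int|F_j|\le CM^s$ and $|\Phi_{F_j}|\le|\varphi|$. By (6.1), we obtain a sum $Z$ which is within $t_j/6$ of $F_j$ at three quarters of the points, and for which

$$\Gamma:=\Big(\sum|c_k|^p\Big)^{1/p}\le CM^{s(1-p)/p}.$$

We shorten $Z$ by Maurey's sampling argument (see [10]). Keep the $\nu=M/256$ largest terms. Every other coefficient has modulus at most $\Gamma\nu^{-1/p}$, so the sum $b$ of their moduli is at most $\Gamma\nu^{1-1/p}$. If $b>0$, replace these other terms by the average of $\nu$ independent random terms, each equal to $b(c_k/|c_k|)e^{-iu_kx}$ with probability $|c_k|/b$. At each point the mean square error of this replacement is at most

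$$\frac{b^2}{\nu}\le CM^{-2s}M^{1-2(1-s)/p}=o(t_j^2).$$

For large $j$, some outcome therefore has error at most $t_j/6$ at three quarters of the points. The resulting sum has at most $M/128$ terms, and is within $t_j/3$ of $F_j$ at half of the points or more. This contradicts Lemma 7. ∎
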